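\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[most]{tcolorbox}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtcolorbox{result}{colback=blue!4,colframe=blue!50!black,breakable}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\bias}{bias}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathbf 1}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\ER}{E_R^\infty}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{Entanglement testing does not add up:\\ non-additivity of the regularised\\ relative entropy of entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

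\begin{document}
\maketitle

\begin{abstract}
By the generalised quantum Stein's lemma, the optimal exponent for telling a state apart from all separable states is its regularised relative entropy of entanglement $\ER$. The same quantity plays the part of the entropy in the reversible theory of entanglement. We show that it is not additive, and that additivity fails by as much as monotonicity allows. For every $\epsilon>0$ there is a bipartite state $\rho$, of finite but very large dimension, such that $\rho$ and its complex conjugate $\bar\rho$ each have $\ER\ge 1-\epsilon$, while $\ER(\rho\otimes\bar\rho)\le 1$. Hence $\ER$ is not strongly superadditive, and reading a local classical bit can almost double it. The upper bound comes from hiding a Wasserstein almost i.i.d.\ source inside a separable state. The lower bound comes from a bipartite unitary whose $n$-th tensor power has exponentially small matrix elements between all product vectors. Its analysis uses the polynomial Freiman--Ruzsa theorem.
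\end{abstract}

\tableofcontents

\section{Introduction}

Entanglement testing is the task of deciding whether a device has produced $n$ copies of a given bipartite state $\rho$, or an arbitrary separable state of the same $n$ pairs of systems. At any fixed type I error, the best type II error decays with exponent $\ER(\rho)$, the regularised relative entropy of entanglement. This is the main instance of the generalised quantum Stein's lemma (GQSL), formulated by Brand\~ao and Plenio~\cite{BP1} and proved by Hayashi and Yamasaki~\cite{HY} and by Lami~\cite{Lami}.

Two facts make this exponent central. First, it determines the conversion rates between entangled states under asymptotically non-entangling operations~\cite{BP2}, much as the entropy does in thermodynamics. Second, it does not depend on the i.i.d.\ idealisation. Girardi, Lee, Hayashi and Lami~\cite{GLHL}, extending work of Mazzola, Sutter and Renner~\cite{MSR}, showed that it is unchanged for every source at Wasserstein distance $o(n)$ from $\rho^{\otimes n}$. They also reduced compound and arbitrarily varying null hypotheses to the same function $\ER$.

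These results do not say how the exponent behaves when two different, independent sources are put side by side. A thermodynamic entropy would add.
\begin{center}
\emph{Is the Stein exponent of two independent entangled sources\\ the sum of their individual exponents?}
\end{center}
The inequality $\ER(\rho\otimes\omega)\le\ER(\rho)+\ER(\omega)$ is immediate, and equality holds for $\omega=\rho$ by the definition of the regularisation. Whether equality always holds is an old question~\cite{BHPV}, as is the stronger property of strong superadditivity~\cite{BCY}. To the best of our knowledge both have remained open. A counterexample needs bounds on \emph{all} tensor powers of $\rho$ and of $\omega$, proved by an argument that breaks down as soon as the two states are combined. A relaxation that is multiplicative under arbitrary tensor products cannot give such bounds.

In this work we answer the question in the negative (Section~\ref{sec:main}). We find a state $\rho$ for which access to the conjugate source $\bar\rho$ adds almost nothing to the exponent, although $\bar\rho$ alone is exactly as easy to test as $\rho$. We then draw consequences for reversible conversion, for monotonicity under local measurements, and for composite null hypotheses (Section~\ref{sec:app}). The proofs are in Section~\ref{sec:proof}.

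\subsection{Preliminary notation}

All Hilbert spaces are finite dimensional, and $|AB|$ is the dimension of the system $AB$. Logarithms are in base $2$ unless indicated otherwise. We write $S(\rho)$ for the von Neumann entropy and $D(\rho\|\sigma)$ for the relative entropy. Complex conjugation $X\mapsto\bar X$ is taken in a fixed product basis of $AB$. In a tensor product of bipartite systems, Alice holds all the first factors and Bob all the second ones.

We set $\F=\F_7$ and $\zeta=e^{2\pi i/7}$. For $g,h\in\F^N$, the expressions $gh$ and $g^5$ are entrywise, and $g\cdot h=\sum_i g_ih_i$.

\subsection{Entanglement testing and its Stein exponent}

Let $\Sep$ be the set of states that are separable between Alice and Bob. The relative entropy of entanglement~\cite{VP} and its regularisation are
\begin{equation}
E_R(\rho)=\min_{\sigma\in\Sep}D(\rho\|\sigma),\qquad
\ER(\rho)=\lim_{n\to\infty}\frac1nE_R(\rho^{\otimes n}).
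\end{equation}
The function $E_R$ is convex, and neither function increases under local channels. Since conjugation preserves $\Sep$, we have $\ER(\bar\rho)=\ER(\rho)$. For $\epsilon\in(0,1)$ let
\begin{equation}
D_H^\epsilon(\rho\|\Sep)=-\log\max_{\sigma\in\Sep}\ \min\big\{\Tr T\sigma:\ 0\le T\le\id,\ \Tr T\rho\ge1-\epsilon\big\}.
\end{equation}
A function $E$ is \emph{additive} if $E(\rho\otimes\omega)=E(\rho)+E(\omega)$ for all $\rho,\omega$. It is \emph{strongly superadditive} if $E(\omega_{AA':BB'})\ge E(\omega_{A:B})+E(\omega_{A':B'})$ for all $\omega$.

\subsection{Wasserstein almost i.i.d.\ sources}

Let $\|\cdot\|_{W_1}$ be the quantum Wasserstein distance of order 1~\cite{DMTL}. A sequence $(\omega_n)_n$ of states on $n$ systems is a \emph{Wasserstein almost i.i.d.\ source along} $\omega$ if $\|\omega_n-\omega^{\otimes n}\|_{W_1}=o(n)$~\cite{GDL}. We use this notion only through two results.

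\begin{lemma}[{Quantum Marton inequality~\cite[Theorem 2]{DMTL}}]\label{lem:marton}
For all states $\omega_n$ and $\omega$,
$\|\omega_n-\omega^{\otimes n}\|_{W_1}\le\sqrt{\tfrac n2D(\omega_n\|\omega^{\otimes n})}$.
\end{lemma}

\begin{thm}[{Robust GQSL for separable states~\cite[Theorem 11 and Corollary 7]{GLHL}}]\label{thm:gqsl}
If $(\omega_n)_n$ is a Wasserstein almost i.i.d.\ source along a bipartite state $\omega$, then
$\frac1nD_H^\epsilon(\omega_n\|\Sep)\to\ER(\omega)$ for every $\epsilon\in(0,1)$.
Moreover, $\ER$ is continuous on the states of any fixed system.
\end{thm}

\subsection{Comparison with previous works}

\begin{table}[t]
\centering\small
\begin{tabular}{llcc}
\toprule
\textbf{Work}&\textbf{Non-additive quantity}&\textbf{Regularised}&\textbf{Finite dim.}\\
\midrule
Vollbrecht--Werner~\cite{VW}&$E_R$&no&yes\\
Hayden--Winter~\cite{HW}&minimum output R\'enyi entropy&no&yes\\
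Hastings~\cite{Has}&minimum output entropy&no&yes\\
Zhu--Chen--Hayashi~\cite{ZCH}&geometric measure&no&yes\\
Collins--Youn~\cite{CY}&minimum output entropy&yes&no\\
This work (Theorem~\ref{thm:main})&$\ER$&yes&yes\\
\bottomrule
\end{tabular}
\caption{Violations of additivity related to Theorem~\ref{thm:main}. The result of~\cite{CY} concerns a commuting-operator setting.}\label{tab}
\end{table}

Table~\ref{tab} lists the closest counterexamples. The one of Vollbrecht and Werner uses two copies of the same state, so it disappears upon regularisation. In the positive direction, additivity is known when one of the two states belongs to certain special families~\cite{RT}, and Piani~\cite{Piani} proved a superadditivity inequality in which one term is replaced by a measured relative entropy. Several recent works compare the regularised entanglement of a correlated state with that of independent copies of its marginals~\cite{Rep,Cor,Ind}. Our example is already a product state, so inequalities of that kind do not constrain it.

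Pairing an object with its complex conjugate and feeding in a maximally entangled state is the idea of Hayden and Winter~\cite{HW}, also used in~\cite{Has,ZCH}. It produces a large \emph{overlap} with a product vector, which by itself gives no upper bound on a relative entropy. We turn the overlap into an operator inequality by shuffling one of the two rows of systems, and then apply Theorem~\ref{thm:gqsl}. Related uses of permutations appear in~\cite{BP1,MR,Ind}.

The main new ingredient is Theorem~\ref{thm:ent}. Unitaries that map no product vector to a product vector, called universal entanglers, were shown to exist in~\cite{CDJYY}. We need one that keeps this property, at an exponential rate, in all tensor powers. The logic resembles that of Haemers and Alon for the Shannon capacity of graphs~\cite{Hae,Alon}, where an algebraic bound applies to each factor but not to their product. Additive combinatorics has entered quantum information before, in stabiliser testing~\cite{AD}. The individual tools are credited where they are used.

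\section{A maximal violation of additivity}\label{sec:main}

Discarding a system cannot increase $\ER$, so $\ER(\rho\otimes\omega)\ge\max\{\ER(\rho),\ER(\omega)\}$. Our main result says that this trivial bound can be almost tight for two equally entangled states.

\begin{result}
\begin{thm}[Non-additivity of the Stein exponent of entanglement testing]\label{thm:main}
For every $\epsilon\in(0,1)$ there is a state $\rho$ on a finite-dimensional bipartite system such that
\begin{equation}\label{eq:main}
1-\epsilon\ \le\ \ER(\rho)=\ER(\bar\rho)\ \le\ \ER(\rho\otimes\bar\rho)\ \le\ 1 .
\end{equation}
One can take $\rho=P/\Tr P$, where $P$ is a projector of rank $|AB|/2$ such that
\begin{equation}\label{eq:test}
\Tr[P^{\otimes n}\sigma]\le2^{-n(1-\epsilon)}\qquad\text{for all }n\ge1\text{ and all }\sigma\in\Sep .
\end{equation}
In particular, $\ER$ is neither additive nor strongly superadditive.
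\end{thm}
\end{result}

The projector $P$ is built from the following unitary.

\begin{result}
\begin{thm}[A tensor-stable universal entangler]\label{thm:ent}
There are a unitary $U$ on a finite-dimensional bipartite system and a constant $\theta<1$ with the following property. For every $n\ge1$, all $U_1,\dots,U_n\in\{U,U^\dagger\}$, all unit vectors $a,a'$ on Alice's $n$ systems and all unit vectors $b,b'$ on Bob's $n$ systems,
\begin{equation}\label{eq:ent}
\big|\bra{a\otimes b}\,U_1\otimes\dots\otimes U_n\,\ket{a'\otimes b'}\big|\le\theta^n .
\end{equation}
\end{thm}
\end{result}

The vectors in~\eqref{eq:ent} may be arbitrarily entangled across the $n$ copies. No such statement can hold if $\bar U$ is also allowed, because $U\otimes\bar U$ fixes the product $\Phi_{AA'}\otimes\Phi_{BB'}$ of two local maximally entangled vectors.

Section~\ref{sec:ouv} contains the combinatorial ingredients. Theorem~\ref{thm:ent} is proved in Section~\ref{sec:act1}, and Theorem~\ref{thm:main} in Section~\ref{sec:act2}.

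\begin{rem}[Scope]
The unitary is given by an explicit formula, but it depends on a size parameter that must exceed a large absolute constant, which we do not estimate. Tensor powers of $\rho$ make the additivity gap arbitrarily large. By continuity, a violation persists on an open set of pairs of states. We do not settle additivity for states with real matrix entries, for the variant of $\ER$ based on positive partial transpose, or for the entanglement cost.
\end{rem}

\section{Applications}\label{sec:app}

Throughout this section, $\epsilon$, $\rho$ and $P$ are as in Theorem~\ref{thm:main}.

\subsection{Reversible conversion of entanglement}

Under asymptotically non-entangling operations, the optimal rate for converting an entangled state $\omega$ into an entangled state $\omega'$ is $\ER(\omega)/\ER(\omega')$~\cite{BP2,HY,Lami}. Inserting~\eqref{eq:main} gives the following.

\begin{cor}
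Under asymptotically non-entangling operations, $\rho$ can be converted into $\rho\otimes\bar\rho$ at a rate of at least $1-\epsilon$, although $\bar\rho$ on its own can be converted into ebits at a rate of at least $1-\epsilon$.
\end{cor}

Thus the entropy of the reversible theory of entanglement, unlike the thermodynamic one, does not add over independent systems.

\subsection{Local flags and composite null hypotheses}

For regularised measures, additivity is closely tied to monotonicity on average under local measurements~\cite{BHPV}. The unregularised $E_R$ has the latter property~\cite{VP}. We show that $\ER$ does not. Give Alice an extra bit and define
\begin{equation}
\rho_0=\ket0\!\bra0\otimes\rho,\qquad \rho_1=\ket1\!\bra1\otimes\bar\rho,\qquad \xi=\tfrac12(\rho_0+\rho_1).
\end{equation}

\begin{cor}\label{cor:flag}
We have $\ER(\xi)\le\frac12$. If Alice measures her bit, both possible resulting states have $\ER\ge1-\epsilon$.
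\end{cor}

\begin{proof}
The second claim follows from~\eqref{eq:main}. For the first, $\xi^{\otimes n}$ is a mixture of states that equal $\rho^{\otimes k}\otimes\bar\rho^{\otimes(n-k)}$ up to local permutations and local ancillas, where $k$ is binomial with parameters $n$ and $\frac12$. By convexity and monotonicity,
\[
E_R(\xi^{\otimes n})\le\E_k\,E_R\big((\rho\otimes\bar\rho)^{\otimes\max\{k,n-k\}}\big).
\]
The maximum is at least $n/2$ and has mean $n/2+o(n)$. Hence $\ER(\xi)\le\frac12\ER(\rho\otimes\bar\rho)\le\frac12$.
\end{proof}

By~\cite[Section 3]{GLHL}, the exponent of a compound i.i.d.\ null hypothesis is the infimum of $\ER$ over its base set. For an arbitrarily varying null hypothesis it is the infimum over the convex hull. For the base set $\{\rho_0,\rho_1\}$, the first exponent is therefore at least $1-\epsilon$ and the second is at most $\frac12$. This happens even though the tester can read off which state was emitted at every site.

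\subsection{Acceptance probability of separable states}

For $0\le T\le\id$, let $h(T)=\max_{\sigma\in\Sep}\Tr T\sigma$ and $h^\infty(T)=\lim_nh(T^{\otimes n})^{1/n}$. The function $h^\infty$ is not multiplicative.

\begin{cor}
We have $h^\infty(P)=h^\infty(\bar P)\le2^{-(1-\epsilon)}$ and $h^\infty(P\otimes\bar P)\ge\frac12$.
\end{cor}

\begin{proof}
The first claim is~\eqref{eq:test}. For the second, note that $h^\infty\ge h$, and that the expectation of $P\otimes\bar P$ in $\Phi_{AA'}\otimes\Phi_{BB'}$ is $\Tr P/|AB|=\frac12$.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:ent}}\label{sec:proof}

The unitary $U$ will act on two registers, each labelled by $\F^d$. It consists of a linear permutation of the basis, a Fourier transform on a \emph{single} coordinate, and polynomial phases on \emph{all} coordinates. Suppose that four vectors make the left-hand side of~\eqref{eq:ent} subexponentially small at worst. We reach a contradiction in three steps.
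\begin{itemize}
\item The Fourier transform costs a factor $7^{-1/2}$ per copy. To recover this factor, the vectors must be spread over at least about $7^{dn/2}$ basis states (Proposition~\ref{prop:spread}).
\item The linear permutation forces their supports to resemble cosets of a linear code (Lemma~\ref{lem:pfr}). The losses in this step are $7^{O(n)}$, with a constant that does not depend on $d$.
\item On any linear code of rate close to $\frac12$ or larger, the phases cause a loss of $7^{\Omega(dn)}$ (Proposition~\ref{prop:bias}).
\end{itemize}
Only the last step distinguishes $U\otimes U$ from $U\otimes\bar U$.

\subsection{Ouverture. Entropy, cosets and bias over $\F_7$}\label{sec:ouv}

Fix $d\ge2$. Let $e_1,\dots,e_d$ be the standard basis of $\F^d$, put $e=e_1$, and define a matrix $c$ by
\begin{equation}
ce_j=2e_j+e_{j+1}\quad(j<d),\qquad ce_d=2e_d .
\end{equation}
We use two properties of $c$. The matrices $c$, $c-1$ and $c+1$ are invertible, and $e,ce,\dots,c^{d-1}e$ span $\F^d$.

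Let $\mathcal V=\F^d\times\F^d\times\F$, with elements $u=(x,z,s)$. Define linear maps $\ell_1,\dots,\ell_4:\mathcal V\to\F^d$ by
\begin{equation}\label{eq:forms}
\ell_1(u)=x,\qquad \ell_2(u)=y:=z-cx+se,\qquad \ell_3(u)=z,\qquad \ell_4(u)=w:=x-cz+se .
\end{equation}
Since $c$ and $c^2-1$ are invertible, $s$ together with any two of $x,y,z,w$ determines $u$. On $n$ copies, the maps $c$ and $\ell_i$ act copy by copy.

\begin{result}
\begin{prop}[Spreading]\label{prop:spread}
For every $n$ and every random variable $u$ with values in $\mathcal V^n$, the Shannon entropies satisfy
\begin{equation}\label{eq:spread}
H(u)\ \ge\ d\,\Big(2H(u)-\sum_{i=1}^4H(\ell_i(u))\Big).
\end{equation}
\end{prop}
\end{result}

For a subspace $C\subseteq\F^N$, define
\begin{equation}
\bias(C)=\E_{h_1,\dots,h_6\in C}\ \zeta^{\sum_{i=1}^N h_{1,i}h_{2,i}\cdots h_{6,i}},
\end{equation}
where $h_1,\dots,h_6$ are independent and uniform. Averaging over $h_1$ first shows that $\bias(C)$ is a probability, so it lies in $[0,1]$.

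\begin{result}
\begin{prop}[Codes of rate one half have small bias]\label{prop:bias}
There is $\delta_0>0$ such that, for all sufficiently large $N$, every subspace $C\subseteq\F^N$ with $\dim C\ge(\frac12-\delta_0)N$ satisfies $\bias(C)\le7^{-\delta_0N}$.
\end{prop}
\end{result}

If half of the $N$ terms carried a minus sign, the code $\{(h,h)\}$ would have bias $1$. This is what happens for $U\otimes\bar U$.

\subsubsection{Two tools from additive combinatorics}

The additive energy $\mathsf E(X)$ of a set $X\subseteq\F^N$ is the number of solutions of $x_1+x_2=x_3+x_4$ in $X$.

\begin{lemma}\label{lem:pfr}
There is an absolute constant $\kappa_0$ with the following property. Let $K\ge2$, and let $X\subseteq\F^N$ be non-empty with $\mathsf E(X)\ge|X|^3/K$. Then there is a subspace $C$ with $|C|\le|X|$, one of whose cosets contains at least $K^{-\kappa_0}|X|$ elements of $X$.
\end{lemma}

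\begin{proof}
The Balog--Szemer\'edi--Gowers theorem~\cite[Section 2.5]{TV} gives $X'\subseteq X$ with $|X'|\ge K^{-O(1)}|X|$ and $|X'+X'|\le K'|X'|$, where $K'=K^{O(1)}$. The polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao~\cite[Theorem 1.1]{GGMT} states that, in an abelian group of torsion $m$, such a set $X'$ is covered by $(2K')^{O(m^3)}$ cosets of a subgroup of size at most $|X'|$. Take $m=7$ and the most populated coset.
\end{proof}

The second tool is a standard form of repeated Cauchy--Schwarz. Write $\partial_kf(v)=f(v+k)\overline{f(v)}$.

\begin{lemma}\label{lem:cs}
Let $\Gamma_1,\dots,\Gamma_r$ be subgroups of a finite abelian group $\Gamma$. Let $f,\varphi_1,\dots,\varphi_r$ be functions on $\Gamma$, where $|\varphi_j|\le1$ and $\varphi_j$ is invariant under translations by $\Gamma_j$. Then
\[
\Big|\E_v\,f(v)\prod_{j}\varphi_j(v)\Big|^{2^r}\le\E_{k_1\in\Gamma_1,\dots,k_r\in\Gamma_r}\,\E_v\ \partial_{k_1}\cdots\partial_{k_r}f(v).
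\]
\end{lemma}

\begin{proof}
Put $f'=f\prod_{j<r}\varphi_j$. By the invariance of $\varphi_r$ and Cauchy--Schwarz,
\[
|\E f'\varphi_r|^2\le\E_v\big|\E_{k\in\Gamma_r}f'(v+k)\big|^2=\E_{k\in\Gamma_r}\E_v\ \partial_kf(v)\prod_{j<r}\partial_k\varphi_j(v).
\]
This is the claim for $r=1$. For $r>1$, raise both sides to the power $2^{r-1}$, use Jensen's inequality in $k$, and apply the induction hypothesis to $\partial_kf$ and the $\partial_k\varphi_j$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:spread}}

\paragraph{Step 1: Reduction to subspaces.}
Inequality~\eqref{eq:spread} is of Brascamp--Lieb type. On finite abelian groups, such inequalities need only be checked on subgroups~\cite{Christ}. We include a short proof by doubling, in the manner of~\cite{GN}.

Put $J(u)=(2d-1)H(u)-d\sum_iH(\ell_i(u))$. We must show that $J\le0$. Let $J^*$ be the maximum of $J$ for $n=1$. The chain rule and the inequality $H(\ell_i(u')|\ell_i(u))\ge H(\ell_i(u')|u)$ give
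\begin{equation}\label{eq:sub}
J(u,u')\le J(u)+J^*
\end{equation}
for any jointly distributed $u\in\mathcal V^{n-1}$ and $u'\in\mathcal V$. So it suffices to show $J^*\le0$.

Among the maximisers for $n=1$, choose $u$ with the largest entropy, and let $u'$ be an independent copy. By the linearity of the $\ell_i$ and~\eqref{eq:sub},
\[
2J^*=J(u,u')=J(u+u',u')\le J(u+u')+J^*.
\]
Hence $u+u'$ is a maximiser, and so $H(u+u')\le H(u)=H(u+u'|u')$. Thus $u+u'$ is independent of $u'$. The law of $u$ is then invariant under translation by differences of points in its support. It is therefore uniform on a coset of a subspace $\mathcal W\subseteq\mathcal V$. It remains to prove that
\begin{equation}\label{eq:subspace}
\dim\mathcal W\ge d\,\Delta,\qquad\text{where }\Delta:=2\dim\mathcal W-\sum_i\dim\ell_i(\mathcal W).
\end{equation}

\paragraph{Step 2: Two reflections.}
Let $\mathcal K$ be the space of linear functionals on $\mathcal V$ that vanish on $\mathcal W$. Consider its subspaces
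\[
\mathcal K_0=\{\alpha\cdot x+\beta\cdot y:\ \alpha\cdot x,\ \beta\cdot y\in\mathcal K\},\qquad
\mathcal K_1=\{\alpha\cdot z+\beta\cdot w:\ \alpha\cdot z,\ \beta\cdot w\in\mathcal K\},
\]
and let $L_0,L_1$ be their codimensions in $\mathcal K$. The map $u\mapsto(x,y)$ is onto $\F^{2d}$, so
\[
\dim\ell_1(\mathcal W)+\dim\ell_2(\mathcal W)=2d-\dim\mathcal K_0=\dim\mathcal W-1+L_0 .
\]
The same holds for $\ell_3,\ell_4$ and $L_1$. Hence $L_0+L_1=2-\Delta$.

Each of $\mathcal K_0,\mathcal K_1$ carries the reflection $(\alpha,\beta)\mapsto(-\alpha,\beta)$. Write the functional $a\cdot x+b\cdot z+\sigma s$ as $(a,b,\sigma)$. By~\eqref{eq:forms}:
\begin{itemize}
\item elements of $\mathcal K_0$ satisfy $\sigma=b\cdot e$, and the reflection only replaces $a$ by $-a-2c^Tb$;
\item elements of $\mathcal K_1$ satisfy $\sigma=a\cdot e$, and the reflection only replaces $b$ by $-b-2c^Ta$.
\end{itemize}
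Start from $\chi_0\in\mathcal K$. For $j=0,\dots,2d$ in turn, require that $\chi_j\in\mathcal K_{j\bmod2}$, and let $\chi_{j+1}\in\mathcal K$ be its reflection. These requirements amount to at most $(d+1)(L_0+L_1)$ linear conditions on $\chi_0$. We claim that they force $\chi_0=0$.

Write $\chi_0=(r_0,r_1,\sigma)$, $\chi_1=(r_2,r_1,\sigma)$, $\chi_2=(r_2,r_3,\sigma)$, and so on. Then
\[
r_{j+1}+r_{j-1}=-2c^Tr_j\quad(1\le j\le2d),\qquad r_1\cdot e=\dots=r_{2d+1}\cdot e=\sigma .
\]
The differences $t_j=r_{j+1}-r_j$ obey the same recurrence, and $t_j\cdot e=0$ for $1\le j\le2d$. By induction on $k$, we get $t_j\cdot c^ke=0$ for $k+1\le j\le2d-k$. The vectors $c^ke$ with $k<d$ span $\F^d$, so $t_d=t_{d+1}=0$. That is, $r_d=r_{d+1}=r_{d+2}$. The recurrence now gives $(1+c^T)r_d=0$, so these three vectors vanish. Running the recurrence backwards yields $r_0=r_1=0$, and then $\sigma=0$. This proves the claim.

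Consequently $\dim\mathcal K\le(d+1)(2-\Delta)$. Since $\dim\mathcal K=2d+1-\dim\mathcal W$, this reads $\dim\mathcal W\ge(d+1)\Delta-1$. That gives~\eqref{eq:subspace} when $\Delta\ge1$, and~\eqref{eq:subspace} is trivial when $\Delta\le0$.\qed

\subsubsection{Proof of Proposition~\ref{prop:bias}}

Suppose the statement is false. Then there are subspaces $C\subseteq\F^N$, along a sequence $N\to\infty$, with
\begin{equation}\label{eq:contra}
\dim C\ge N/2-o(N),\qquad\bias(C)\ge7^{-o(N)}.
\end{equation}
Split the coordinates into two sets $I$ and $J$ so that $C=\{(h,hG):h\in\F^I\}$ for some $I\times J$ matrix $G$. Let $\Lambda_g$ be the diagonal matrix with diagonal $g$. We write $X\approx Y$ for matrices if $\rk(X-Y)=o(N)$, and for vectors if they differ in $o(N)$ entries. All such estimates below are uniform in the vectors involved. Our aim is to show that $G$ is close to a matrix with at most one non-zero entry in each column.

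\paragraph{Step 1: $G$ almost intertwines diagonal matrices.}
For a weight vector $v=(g,g')\in\F^I\times\F^J$, the bilinear form $(h,h')\mapsto\sum_iv_ih_ih_i'$ on $C$ has matrix $B_v=\Lambda_g+G\Lambda_{g'}G^T$. Averaging over $h_5$ and $h_6$ gives
\[
\bias(C)=\E_{h_1,\dots,h_4\in C}\ 7^{-\rk B_{h_1h_2h_3h_4}}.
\]
So with probability at least $\bias(C)/2$, this rank is at most $\log_7(2/\bias(C))=o(N)$.

For $g\in\F^I$ define $r(g)=\min_{g'}\rk B_{(g,g')}$. This function is subadditive, and it changes by at most $1$ when one entry of $g$ changes. Let $\mu$ be the law of the entrywise product of four independent uniform vectors in $\F^I$. It is a product measure, and we have just seen that $r\le o(N)$ with $\mu$-probability at least $7^{-o(N)}$. McDiarmid's inequality~\cite{McD}, namely $\mu(r\le\E_\mu r-t)\le e^{-2t^2/|I|}$ for $t\geq0$, then gives $\E_\mu r=o(N)$.

Now fix any $g\in\F^I$. Let $a_1,\dots,a_4$ be independent and uniform, and put $b_1=g-a_1$ and $b_j=1-a_j$ for $j=2,3,4$, where $1$ is the all-ones vector. Expanding $g=\prod_j(a_j+b_j)$ writes $g$ as a sum of $16$ vectors, each with law $\mu$. Hence $r(g)\le16\,\E_\mu r$. In other words, for \emph{every} $g$ there is $g'$ with
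\begin{equation}\label{eq:all}
\Lambda_g\approx-G\Lambda_{g'}G^T .
\end{equation}

Taking $g=1$ gives $\id\approx-G\Lambda_{g_0}G^T$ for some $g_0$. So $G$ and $\Lambda_{g_0}$ have rank at least $|I|-o(N)$. Since $|J|\le|I|+o(N)$ by~\eqref{eq:contra}, both have kernels of dimension $o(N)$ in $\F^J$. We may therefore assume that $g_0$ has no zero entry, and we have the cancellation rule
\begin{equation}\label{eq:cancel}
GX\approx GY\quad\Longrightarrow\quad X\approx Y .
\end{equation}
Applying it to $G\approx-G\Lambda_{g_0}G^TG$ gives $G^TG\approx-\Lambda_{g_0}^{-1}$. Multiply~\eqref{eq:all} by $G$ on the right and put $\phi(g)=g'/g_0$. We obtain
\begin{equation}\label{eq:inter}
\Lambda_gG\approx G\Lambda_{\phi(g)}\qquad\text{for all }g\in\F^I .
\end{equation}

\paragraph{Step 2: $\phi$ comes from a map between coordinates.}
By~\eqref{eq:inter} and~\eqref{eq:cancel}, for all $g,h\in\F^I$,
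\begin{equation}\label{eq:hom}
\phi(g+h)\approx\phi(g)+\phi(h),\qquad\phi(gh)\approx\phi(g)\phi(h).
\end{equation}
We correct $\phi$ to an exact homomorphism; compare the stability results in~\cite{Farah}. Let $\epsilon_j$ be the probability, for independent uniform $g$ and $h$, that the first relation fails at coordinate $j\in J$. Then $\sum_j\epsilon_j=o(N)$. By the Blum--Luby--Rubinfeld theorem~\cite{BLR}, if $\epsilon_j<1/6$ then $\phi_j$ agrees with an additive function outside a fraction $2\epsilon_j$ of the inputs. Additive functions are linear over a prime field. So there is a linear map $L:\F^I\to\F^J$ such that $\phi(a)$ and $L(a)$ differ in at most $6\sum_j\epsilon_j$ entries on average over $a$.

Given $g$, we can thus choose $a$ with $\phi(a)\approx L(a)$ and $\phi(g+a)\approx L(g+a)$. By~\eqref{eq:hom}, $\phi(g)\approx L(g)$. Hence~\eqref{eq:inter} and~\eqref{eq:hom} hold with $L$ in place of $\phi$.

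A non-zero bilinear form over $\F$ takes a non-zero value with probability at least $(6/7)^2$. So the form $L_j(gh)-L_j(g)L_j(h)$ vanishes identically for all but $o(N)$ coordinates $j$. A multiplicative linear functional on $\F^I$ is either zero or the evaluation at a coordinate. Only $o(N)$ of the $L_j$ are zero, because $L(1)\approx1$ by~\eqref{eq:inter} and~\eqref{eq:cancel}. Redefining the exceptional $L_j$, we find a map $\pi:J\to I$ with
\begin{equation}\label{eq:pi}
\Lambda_gG\approx G\Lambda_{g\circ\pi}\qquad\text{for all }g\in\F^I .
\end{equation}

\paragraph{Step 3: $G$ is close to a matrix supported on the graph of $\pi$.}
This is a version of the known comparison between off-diagonal rank and rank modulo diagonal matrices; see e.g.~\cite{Karam}. Call a submatrix $G[R,Q]$ \emph{disjoint} if $R\cap\pi(Q)=\emptyset$. Taking $g$ to be the indicator of $R$ in~\eqref{eq:pi} shows that disjoint submatrices have rank $o(N)$. Choose an invertible disjoint submatrix $G[R,Q]$ of the largest possible size $t$. Then $t=o(N)$, and every disjoint submatrix has rank at most $t$. Set
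\[
G_1=G-G[I,Q]\,G[R,Q]^{-1}\,G[R,J]\ \approx\ G .
\]
The matrix $G_1$ vanishes on the rows in $R$ and on the columns in $Q$. Any other entry $(i,j)$ is proportional to $\det G[R\cup\{i\},Q\cup\{j\}]$. By maximality, it vanishes unless $i\in\pi(Q)$, or $\pi(j)\in R$, or $i=\pi(j)$.

There are at most $t$ rows in $\pi(Q)$. The columns of $G$ in $\pi^{-1}(R)$ have rank at most $2t$, since $G[I\setminus R,\pi^{-1}(R)]$ is disjoint. So the same columns of $G_1$ have rank at most $3t$. Setting these rows and columns of $G_1$ to zero gives a matrix $G_0\approx G$ whose only non-zero entries are at positions $(\pi(j),j)$.

\paragraph{Step 4: Computing the bias.}
Let $C_0=\{(h,hG_0):h\in\F^I\}$. Let $m_i$ be one plus the number of non-zero entries in row $i$ of $G_0$, so that $\sum_im_i\le N$. Every non-zero element of $\F$ has sixth power $1$. Hence the six-linear form on $C_0$ is
\[
\sum_{i\in I}m_i\,h_{1,i}\cdots h_{6,i}.
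\]
At most $N/7$ of the $m_i$ are divisible by $7$. For large $N$, at least $N/3$ are not, and therefore
\begin{equation}\label{eq:C0}
\bias(C_0)\le\big(1-(6/7)^5\big)^{N/3}.
\end{equation}

To compare $C$ with $C_0$, we use a standard fact (cf.~\cite{Lovett}). Restricting one argument of a multilinear form to a subspace of codimension $k$ multiplies its bias by a factor between $1$ and $7^k$. For the lower bound, average over that argument first: the result is the indicator that a linear functional vanishes, and it can only grow on a subspace. For the upper bound, average over the other arguments first: the result is a non-negative function, and the subspace has density $7^{-k}$.

Since $G\approx G_0$, the space $C\cap C_0$ has codimension $o(N)$ in $C_0$. Thus
\[
\bias(C)\le\bias(C\cap C_0)\le7^{o(N)}\bias(C_0).
\]
Together with~\eqref{eq:C0}, this contradicts~\eqref{eq:contra}.\qed

\subsection{First act. Proof of Theorem~\ref{thm:ent}}\label{sec:act1}

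\subsubsection{The unitary}

Alice and Bob each hold a register with a basis labelled by $\F^d$. With $y$ and $w$ as in~\eqref{eq:forms}, define
\begin{equation}\label{eq:U}
U_\pm=\frac1{\sqrt7}\sum_{(x,z,s)\in\mathcal V}\zeta^{\,\pm x_1z_1+z^5\cdot cw-x^5\cdot cy}\ \ket z\!\bra x_A\otimes\ket w\!\bra y_B .
\end{equation}

\begin{lemma}
The operator $U:=U_+$ is unitary, and $U^\dagger=U_-$.
\end{lemma}

\begin{proof}
Exchanging $x$ and $z$ also exchanges $y$ and $w$. This gives $U_+^\dagger=U_-$.

The terms $x^5\cdot cy$ and $z^5\cdot cw$ are diagonal unitaries on the input and on the output, so we may ignore them. Solving~\eqref{eq:forms} gives $(z,w)=T(x,y)+sv$, where
\[
T(x,y)=\big(cx+y,\ (1-c^2)x-cy\big),\qquad v=\big(-e,\ (1+c)e\big).
\]
Direct computation shows that $T^2=1$ and $Tv=-v$. So $T$ permutes the lines in $\F^{2d}$ parallel to $v$. The operator consists of one $7\times7$ block from each such line to its image. The points of the input line are parametrised by $x_1$, and those of the output line by $z_1$. Each block is thus the Fourier matrix $(\zeta^{x_1z_1}/\sqrt7)$.
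\end{proof}

\subsubsection{Exponential decay}

Let $\nu_n\in(0,1]$ be the largest value of the left-hand side of~\eqref{eq:ent}. Clearly $\nu_{n+m}\ge\nu_n\nu_m$. By Fekete's lemma, $\theta:=\lim_n\nu_n^{1/n}$ exists and $\nu_n\le\theta^n$ for all $n$. We assume that $\theta=1$, and derive a contradiction when $d$ exceeds an absolute constant.

Keep $d$ fixed, let $n\to\infty$, and put $N=dn$. We write $X\lesssim Y$ if $X\le7^{\kappa n}Y$ for all large $n$, where $\kappa$ is an absolute constant. The threshold for $n$ may depend on $d$, but \emph{$\kappa$ may not}. We write $X\sim Y$ if $X\lesssim Y\lesssim X$.

\paragraph{Step 1: Flattening the vectors.}
Take four unit vectors and $n$ signs that attain $\nu_n=7^{-o(n)}$. Deleting the entries of modulus at most $7^{-N}$ changes each vector by at most $7^{-N/2}$ in norm, which is negligible compared with $\nu_n$. Split the remaining entries of each vector into $O(N)$ classes, in each of which the moduli differ by a factor of at most $2$. On a class $X$, the moduli are at most $2|X|^{-1/2}$.

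By the pigeonhole principle, there are sets $X_1,\dots,X_4\subseteq\F^N$ and functions $\varphi_i$ supported on $X_i$, with $|\varphi_i|\le1$, such that
\begin{equation}\label{eq:flat}
\Big|\sum_{u\in\mathcal V^n}\zeta^{F(u)}\prod_{i=1}^4\varphi_i(\ell_i(u))\Big|\ge7^{n/2-o(n)}M^2,\qquad M:=\prod_{i=1}^4|X_i|^{1/4}.
\end{equation}
Here $F$ is the sum over the $n$ copies of the exponents in~\eqref{eq:U}.

\paragraph{Step 2: The supports are large.}
Let $\Omega=\{u\in\mathcal V^n:\ell_i(u)\in X_i\text{ for all }i\}$. By~\eqref{eq:flat}, $|\Omega|\ge7^{n/2-o(n)}M^2$. Proposition~\ref{prop:spread}, applied to the uniform distribution on $\Omega$, gives
\[
\log_7|\Omega|\ge d\,\big(2\log_7|\Omega|-4\log_7M\big)\ge N-o(n).
\]
On the other hand, $|\Omega|\le7^n|X_i||X_j|$ for all $i\ne j$, because $s$ and two of the forms determine $u$. Multiplying two complementary pairs gives $|\Omega|\le7^nM^2$. We also get $|X_i||X_j|\gtrsim M^2$ for each pair, and hence $|X_i||X_j|\sim M^2$ by considering the complementary pair. Therefore
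\begin{equation}\label{eq:size}
|X_1|\sim|X_2|\sim|X_3|\sim|X_4|\sim M\gtrsim7^{N/2}.
\end{equation}

Now fix the value of $s\in\F^n$ that contributes most to~\eqref{eq:flat}. Translate $X_2$ and $X_4$ accordingly. Absorb into $\varphi_1$ and $\varphi_3$ the phases that depend only on $x$ or only on $z$. We obtain $|\Sigma|\gtrsim M^2$, where
\begin{align}
\Sigma&=\sum_{x,z\in\F^N}\zeta^{f(x,z)}\,\varphi_1(x)\,\varphi_2(z-cx)\,\varphi_3(z)\,\varphi_4(x-cz),\label{eq:Sigma}\\
f(x,z)&=q(x,z)+z^5\cdot cx-x^5\cdot cz .\label{eq:f}
\end{align}
The bilinear form $q$ collects the terms $\pm x_1z_1$. It is the only place where the choice between $U$ and $U^\dagger$ appears.

\paragraph{Step 3: Passing to cosets.}
For $X\subseteq X_1$, let $T(X)$ be the number of pairs $(x,z)\in X\times X_3$ with $z-cx\in X_2$. The terms of $\Sigma$ with $x\in X$ contribute at most $T(X)$ in modulus. Trivially $T(X)\le|X||X_3|$, and two applications of Cauchy--Schwarz give
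\[
T(X)^4\le|X_2|^2\,\mathsf E(cX)\,\mathsf E(X_3)\le|X_2|^2\,|X_3|^3\,\mathsf E(X).
\]
So if $T(X)\ge|\Sigma|/2$, then $|X|\sim M$ and $\mathsf E(X)\gtrsim|X|^3$. In that case Lemma~\ref{lem:pfr} finds $\gtrsim M$ elements of $X$ in one coset of a subspace of size $\sim M$.

Starting from $X=X_1$, remove such pieces until $T(X)<|\Sigma|/2$. The implied constants are the same in every round, so there are $\lesssim1$ pieces. Together they contribute at least $|\Sigma|/2$, so one of them contributes $\gtrsim M^2$. Restrict $\varphi_1$ to this piece, and call the new sum $\Sigma'$. Now $\varphi_1$ is supported on a coset $x_0+C$ with $|C|\sim M$.

Next, split the sum over $z$ into cosets $Z$ of $cC$. The pair $(z,z-cx)$ determines $x$, so a coset contributes at most $|X_3\cap Z|\,|X_2\cap(Z-cx_0)|$. The cosets with $|X_3\cap Z|\le|\Sigma'|/(2|X_2|)$ therefore contribute at most $|\Sigma'|/2$ in total. There are $\lesssim1$ other cosets. Hence, for some $z_0$,
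\begin{equation}\label{eq:coset}
\Big|\E_{x\in x_0+C,\ z\in z_0+cC}\ \zeta^{f(x,z)}\,\varphi_1(x)\,\varphi_2(z-cx)\,\varphi_3(z)\,\varphi_4(x-cz)\Big|\gtrsim1 .
\end{equation}
In this average, $x-cz$ is uniform on a coset of $C+c^2C$, and it lies in $X_4$ with probability $\gtrsim1$. So $|C+c^2C|\lesssim M$. By~\eqref{eq:size}, the subspace $C'=C\cap c^2C$ satisfies
\begin{equation}\label{eq:Cprime}
|C'|=\frac{|C|^2}{|C+c^2C|}\gtrsim7^{N/2}.
\end{equation}

\paragraph{Step 4: Removing the unknown functions.}
For $h_1,\dots,h_6\in C'$, consider the following increments of $(x,z)$:
\[
k_1=(0,c^{-1}h_1),\quad k_2=(h_2,ch_2),\quad k_3=(h_3,c^{-1}h_3),\quad k_j=(h_j,0)\ \ (j=4,5,6).
\]
Each ranges over a subgroup of $C\times cC$. The factors $\varphi_1(x)$, $\varphi_2(z-cx)$, $\varphi_4(x-cz)$ and $\varphi_3(z)$ are invariant under $k_1$, $k_2$, $k_3$ and $k_4$, respectively. So Lemma~\ref{lem:cs} applies to~\eqref{eq:coset} with $r=6$, the last two functions being constant.

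We compute the sixth difference of~\eqref{eq:f}. The term $q$ has degree two, so it drops out. The term $z^5\cdot cx$ is linear in $x$, so the differences along $k_4$ and $k_5$ remove it. The difference of $-x^5\cdot cz$ along $k_1$ is $-x^5\cdot h_1$. The other five differences turn this into $-5!\sum_ih_{1,i}\cdots h_{6,i}$. Since $5!\equiv1\pmod7$, and the sign can be absorbed into $h_1$, Lemma~\ref{lem:cs} gives
\begin{equation}\label{eq:biaslarge}
\bias(C')\gtrsim1 .
\end{equation}

Recall that $n=N/d$. By~\eqref{eq:Cprime} and~\eqref{eq:biaslarge}, there is an absolute constant $\kappa$ such that, for all large $n$,
\[
\dim C'\ge\Big(\frac12-\frac\kappa d\Big)N,\qquad\bias(C')\ge7^{-\kappa N/d}.
\]
If $d>\kappa/\delta_0$, this contradicts Proposition~\ref{prop:bias}. For any such $d$ we therefore have $\theta<1$, which proves Theorem~\ref{thm:ent}.\qed

\subsection{Second act. Proof of Theorem~\ref{thm:main}}\label{sec:act2}

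\subsubsection{The upper bound for conjugate pairs}

\begin{result}
\begin{prop}\label{prop:pair}
Every state $\rho$ on $AB$ satisfies $\ER(\rho\otimes\bar\rho)\le\log|AB|-S(\rho)$.
\end{prop}
\end{result}

The right-hand side is the bound that the maximally mixed state gives for $\rho$ alone. So the conjugate copy comes at no extra cost.

\begin{proof}
By continuity, we may assume that $\rho$ has full rank. Let $p_1\ge p_2\ge\cdots$ be its eigenvalues, with eigenvectors $\ket i$. Put $R=\log|AB|-S(\rho)$. We construct a Wasserstein almost i.i.d.\ source along $\rho\otimes\bar\rho$ that is dominated by $2^{nR+o(n)}$ times a separable state.

\emph{Shuffling.} The vector
\[
\Phi=|AB|^{-1/2}\sum_i\ket i_{AB}\ket{\bar i}_{A'B'}=\Phi_{AA'}\otimes\Phi_{BB'}
\]
is a product between Alice and Bob. Take $n'=n+m$ copies of it, where $m=\lceil n^{2/3}\rceil$. Permute the $n'$ systems $AB$ uniformly at random, leaving the systems $A'B'$ in place. Each permutation is a product of local unitaries, so the resulting state $\sigma$ is separable.

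By Schur--Weyl duality~\cite{Hay}, $(AB)^{n'}$ decomposes as $\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal P_\lambda$, where $\mathcal Q_\lambda$ and $\mathcal P_\lambda$ are irreducible representations of the unitary and the symmetric group. Use the conjugate decomposition on $(A'B')^{n'}$. Then
\[
\Phi^{\otimes n'}=\bigoplus_\lambda\sqrt{q_\lambda}\ \Phi_{\mathcal Q_\lambda}\otimes\Phi_{\mathcal P_\lambda},\qquad q_\lambda=\frac{\dim\mathcal Q_\lambda\dim\mathcal P_\lambda}{|AB|^{n'}},
\]
where each $\Phi$ on the right is maximally entangled. Schur's orthogonality relations give
\begin{equation}\label{eq:sigma}
\sigma=\bigoplus_\lambda q_\lambda\tau_\lambda,\qquad\tau_\lambda=\ket{\Phi_{\mathcal Q_\lambda}}\!\bra{\Phi_{\mathcal Q_\lambda}}\otimes\frac{\id}{(\dim\mathcal P_\lambda)^2}.
\end{equation}
Choose $\lambda$, depending on $n$, with $\lambda/n'\to p$. The standard dimension estimates give $\dim\mathcal Q_\lambda\le\mathrm{poly}(n)$ and $\dim\mathcal P_\lambda=2^{nS(\rho)+o(n)}$. Hence
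\begin{equation}\label{eq:tau}
\tau_\lambda\le2^{nR+o(n)}\sigma,\qquad\tau_\lambda\le2^{-2nS(\rho)+o(n)}\id .
\end{equation}

\emph{Conditioning.} Suppose that each copy of $ABA'B'$ in $\tau_\lambda$ is measured in the basis $\ket i\ket{\bar j}$. Let $Y_k=-\log p_{i_k}-\log p_{j_k}$ be the value at copy $k$. The $Y_k$ are bounded and exchangeable. The weight $\lambda$ has multiplicity one in $\mathcal Q_\lambda$, so both outcome strings have type $\lambda$ with probability $1/\dim\mathcal Q_\lambda$. In that case the mean of all the $Y_k$ takes a fixed value $y_n=2S(\rho)+o(1)$.

Let $\mathcal E$ be the event that the mean of the last $m$ variables is at most $y_n+n^{-1/6}$. By Hoeffding's inequality for sampling without replacement~\cite{Hoe}, this mean differs from the overall mean by more than $n^{-1/6}$ with probability $e^{-\Omega(n^{1/3})}$. It follows that $\Pr(\mathcal E)\ge1/\mathrm{poly}(n)$. It also follows that, given $\mathcal E$, the overall mean is at most $y_n+2n^{-1/6}$ with probability $1-o(1)$. Thus
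\begin{equation}\label{eq:energy}
\E\big[Y_1+\dots+Y_n\,\big|\,\mathcal E\big]\le2nS(\rho)+o(n).
\end{equation}

Now measure only the last $m$ copies, and let $\omega_n$ be the state of the first $n$ copies given $\mathcal E$. Then $\omega_n\le\mathrm{poly}(n)\Tr_m\tau_\lambda$, where $\Tr_m$ discards the last $m$ copies. These have total dimension $2^{o(n)}$, so~\eqref{eq:tau} gives
\begin{equation}\label{eq:omega}
\omega_n\le2^{nR+o(n)}\Tr_m\sigma,\qquad S(\omega_n)\ge2nS(\rho)-o(n).
\end{equation}

\emph{Applying robustness.} The left-hand side of~\eqref{eq:energy} equals $-\Tr\omega_n\log(\rho\otimes\bar\rho)^{\otimes n}$. With the entropy bound in~\eqref{eq:omega}, this yields $D(\omega_n\|(\rho\otimes\bar\rho)^{\otimes n})=o(n)$. By Lemma~\ref{lem:marton}, $(\omega_n)_n$ is a Wasserstein almost i.i.d.\ source along $\rho\otimes\bar\rho$.

By~\eqref{eq:omega}, a test that accepts $\omega_n$ with probability at least $\frac12$ accepts the separable state $\Tr_m\sigma$ with probability at least $2^{-nR-o(n)}$. So $D_H^{1/2}(\omega_n\|\Sep)\le nR+o(n)$, and Theorem~\ref{thm:gqsl} gives $\ER(\rho\otimes\bar\rho)\le R$.
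\end{proof}

\subsubsection{The state and the lower bound}

Let $U$ and $\theta$ be as in Theorem~\ref{thm:ent}. Choose $k$ so large that $\eta:=\theta^k$ satisfies $\log(1+\eta)\le\epsilon$. Put $V_0=U^{\otimes k}$ and $V_1=V_0^\dagger$. Give Alice one more qubit, call the whole system $AB$, and define
\begin{equation}
\Theta=\ket1\!\bra0\otimes V_0+\ket0\!\bra1\otimes V_1,\qquad P=\frac{\id+\Theta}2,\qquad\rho=\frac P{\Tr P}.
\end{equation}
The operator $\Theta$ is a traceless Hermitian unitary. So $P$ is a projector of rank $|AB|/2$, and $S(\rho)=\log|AB|-1$. Proposition~\ref{prop:pair} gives $\ER(\rho\otimes\bar\rho)\le1$.

Consider a product unit vector $a\otimes b$ on $m\geq1$ copies of $AB$. Expand $a=\sum_{t\in\{0,1\}^m}\ket t\otimes a_t$ in Alice's extra qubits, and let $t'$ be the bitwise complement of $t$. Theorem~\ref{thm:ent}, applied with $km$ factors, gives
\[
\big|\bra{a\otimes b}\Theta^{\otimes m}\ket{a\otimes b}\big|
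\le\sum_t\big|\bra{a_{t'}\otimes b}V_{t_1}\otimes\dots\otimes V_{t_m}\ket{a_t\otimes b}\big|
\le\eta^m\sum_t\|a_{t'}\|\,\|a_t\|\le\eta^m .
\]
By convexity, the same bound holds for the expectation in any separable state. If $\sigma$ is separable on $n$ copies, so is its marginal $\sigma_I$ on any subset $I$ of the copies. Therefore
\[
\Tr[P^{\otimes n}\sigma]=2^{-n}\sum_{I\subseteq\{1,\dots,n\}}\Tr\big[\Theta^{\otimes|I|}\sigma_I\big]\le\Big(\frac{1+\eta}2\Big)^n\le2^{-n(1-\epsilon)}.
\]
This is~\eqref{eq:test}. The test $P^{\otimes n}$ accepts $\rho^{\otimes n}$ with certainty, so data processing gives $D(\rho^{\otimes n}\|\sigma)\ge n(1-\epsilon)$. Hence $\ER(\bar\rho)=\ER(\rho)\ge1-\epsilon$. The middle inequality in~\eqref{eq:main} is monotonicity under discarding $\bar\rho$. For $\epsilon<\frac12$, the state $\rho\otimes\bar\rho$ violates both additivity and strong superadditivity. This proves Theorem~\ref{thm:main}.\qed

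\end{document}
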